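# A Combined-Direction Extragradient Method for Variational Inequalities under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give an extragradient method whose searching direction combines several consecutive extragradient directions. For continuous $F$ it converges under the assumptions of Wang, Xiu and Wang, and a version with memory needs only a Minty solution. Suppose also that $F$ is $L$-Lipschitz on $R^n$, that $\langle F(x)-F(y),x-y\rangle\le \ell\|x-y\|^2$ with a known $\ell\le L$, and that a Minty solution lies within distance $R$ of the starting point. For $\varepsilon\le\ell R$, the method with a final correction reaches scaled projection residue $\varepsilon$ using $O(L^{3/2}\ell^{1/2}R^2/\varepsilon^2)$ evaluations and projections, against the known $O(L^2R^2/\varepsilon^2)$. The output may be slightly infeasible. For deterministic methods in high dimension and small $\varepsilon$, we prove that the new order is optimal, that the old order is optimal if the output must be feasible, and that without constraints the optimal order is $L\ell R^2/\varepsilon^2$. Without constraints, a related method needs only $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ evaluations even if the Lipschitz condition is dropped and the one-sided one is kept.

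**Keywords**—Variational inequality, Extragradient method, Minty condition, Convergence, Complexity.

## 1. INTRODUCTION

Given a nonempty closed convex set $C\subset R^n$ and a continuous map $F:R^n\to R^n$, problem $\mathrm{VI}(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in C.$$

Its solution set is written $C^*$. The set of Minty solutions is

$$C^D=\{x^*\in C\mid \langle F(x),x-x^*\rangle\ge0,\ \forall x\in C\}.$$

The extragradient method goes back to Korpelevich [1]. Iusem and Svaiter [2] and Solodov and Svaiter [3] gave versions for continuous $F$ whose line search needs no new projections. Wang, Xiu and Wang [4] combined their direction with the projection residue and proved global convergence when $\emptyset\ne C^*\subset C^D$ [4, Theorem 3.1]. They also asked whether further directions can be obtained by combining good ones. Their line search involves $F$ only through $\langle F(x)-F(y),x-y\rangle$, so its step-sizes stay away from zero under the one-sided condition

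$$\langle F(x)-F(y),x-y\rangle\le\ell\|x-y\|^2,\qquad\forall x,y\in R^n.\tag{1.1}$$

Their proof then gives a residue below $\varepsilon$ within $O(\varepsilon^{-4})$ iterations.

Later, Ye and He [5] and Ye [6] obtained convergence from $C^D\neq\emptyset$ alone, by storing half-spaces. Dang and Lan [7] proved the bound $O(L^2R^2/\varepsilon^2)$ for $L$-Lipschitz $F$, where $R$ is the distance to $C^D$. Liu *et al.* [8] replaced $L^2$ by $L\rho$, up to a logarithm, when $F+\rho I$ is monotone. This bounds $\langle F(x)-F(y),x-y\rangle$ from the side opposite to (1.1). Anagnostides *et al.* [9] gave an ellipsoid method whose cost is logarithmic in $1/\varepsilon$ but grows with $n$. We know of no dimension-free bound that improves on [7] under (1.1). Yet $\ell$ can be much smaller than $L$: adding a skew-symmetric linear map to $F$, or subtracting a monotone map, preserves (1.1).

In this paper, we construct a method that keeps the convergence properties of [4–6] (Theorem 3.1) and has a better complexity (Theorem 3.2). We also prove matching lower bounds (Theorem 3.3). For Lipschitz $F$ satisfying (1.1) and $C^D\ne\emptyset$, the results are as follows. Optimality refers to deterministic methods, large $n$ and small $\varepsilon$.

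| Setting | Known upper bound | Optimal order |
|---|---|---|
| $C=R^n$ | $L^2R^2/\varepsilon^2$ | $L\ell R^2/\varepsilon^2$ |
| general $C$ | $L^2R^2/\varepsilon^2$ | $L^{3/2}\ell^{1/2}R^2/\varepsilon^2$ |
| general $C$, output required in $C$ | $L^2R^2/\varepsilon^2$ | $L^2R^2/\varepsilon^2$ |

For $C=R^n$ we also lower the above $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, with no modulus of continuity assumed (Theorem 3.4).

Several tools are borrowed. The inner step is Tseng's [10], the half-space projection follows [3,11], and the farthest half-space rule is Ye's [6]. Inner loops with an outer correction appear in [12]. Averaging follows Nemirovski [13] and the transportation formula of [14], and the lower bounds use a resisting oracle [15]. The new ingredients are the backward correction in Lemma 3.2, the iterated search in Algorithm CDE-3, and the examples in the Appendix.

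## 2. PRELIMINARIES

For a nonempty closed convex set $\Omega$, let $P_\Omega$ be the Euclidean projection and $N_\Omega$ the normal cone. The following facts are standard.

**LEMMA 2.1.** *The map $P_\Omega$ is nonexpansive and $N_\Omega$ is monotone. Moreover,*

1. *$y=P_\Omega(x)$ if and only if $x-y\in N_\Omega(y)$;*
2. *$\|P_\Omega(x)-z\|^2\le\|x-z\|^2-\|P_\Omega(x)-x\|^2$ for $z\in\Omega$.*

For vectors $b^i,y^i$ $(0\le i<m)$ with means $\bar b,\bar y$, put $\operatorname{cov}(b,y)=\frac1m\sum_i\langle b^i-\bar b,y^i-\bar y\rangle$. Expanding the products gives two identities.

**LEMMA 2.2.** *For all vectors $u,u',x,y,g,z$,*

$$2\langle u-u',x-y\rangle=\|u'-x\|^2-\|u-x\|^2+\|u-y\|^2-\|u'-y\|^2,\tag{2.1}$$

$$\frac1m\sum_i\langle g-b^i,z-y^i\rangle=\langle g-\bar b,z-\bar y\rangle+\operatorname{cov}(b,y).\tag{2.2}$$

The next result, due to Benyamini and Sternfeld [16], is needed only in the Appendix.

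**LEMMA 2.3.** *In an infinite-dimensional normed space there is a Lipschitz map of the closed unit ball onto the unit sphere which is the identity on the sphere.*

Each theorem will say which of the following assumptions it uses.

- **(A₀)** $C^D\ne\emptyset$.
- **(A₁)** $C^*\ne\emptyset$.
- **(A₂)** $C^*\subset C^D$.
- **(A₃)** Condition (1.1) holds with $\ell>0$.
- **(A₄)** $F$ is $L$-Lipschitz on $R^n$, where $L\ge\ell$. We write $\kappa=L/\ell$.

Assumptions (A₁) and (A₂) are those of [4], and together they imply (A₀).

The scaled projection residue is $r(x,\alpha)=[x-P_C(x-\alpha F(x))]/\alpha$, for $x\in R^n$ and $\alpha>0$.

**LEMMA 2.4.** *We have $r(x,\alpha)=0$ if and only if $x\in C^*$. Moreover, $\operatorname{dist}(x,C)\le\alpha\|r(x,\alpha)\|$, and $\|r(x,1)\|\le\|r(x,\alpha)\|$ for $\alpha\le1$.*

**PROOF.** The first two claims follow from Lemma 2.1 and the definition. Let $y=P_C(x-\alpha F(x))$ and $\nu=(x-y)/\alpha-F(x)\in N_C(y)$. Then $y=P_C(y+\nu)$, so $\|y-P_C(x-F(x))\|\le(1/\alpha-1)\|x-y\|$. The triangle inequality gives the last claim. ∎

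## 3. ALGORITHMS AND CONVERGENCE

We first state the basic algorithm and prove its convergence. We then add a stopping test and a correction, and count the work. Finally, we treat equations that are not Lipschitz continuous.

**ALGORITHM CDE-1.**

*Initial Step:* Choose $\alpha>0$, $p\in\{1/2,1\}$ and $x^0\in R^n$. Set $\lambda_0=\alpha$, $k=0$.

*Iterative Step:* Put $\lambda=\lambda_k$, $m_k=\lceil(\alpha/\lambda)^p\rceil$ and $u^0=x^k$. For $i=0,\dots,m_k-1$, compute $y^i=P_C(u^i-\lambda F(u^i))$ and test whether

$$\lambda\|F(u^i)-F(y^i)\|\le\tfrac12\|u^i-y^i\|.\tag{3.1}$$

If so, accept the step and set $u^{i+1}=y^i+\lambda(F(u^i)-F(y^i))$. Otherwise leave the loop.

Let $t_k$ be the number of accepted steps. If $t_k=m_k$, call the iteration *complete* and set $\lambda_{k+1}=\lambda_k$. Otherwise set $\lambda_{k+1}=\lambda_k/2$. Define

$$h_j(x)=2\sum_{i<j}\langle u^i-u^{i+1},x-y^i\rangle,\qquad 0\le j\le t_k.$$

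Choose $j$ maximizing $h_j(x^k)$, and put $D_k=h_j(x^k)^{1/2}$ and $H_k=\{x\mid h_j(x)\le0\}$. Use one of the following rules throughout.

- *Short rule:* $x^{k+1}=P_{H_k}(x^k)$.
- *Long rule:* $x^{k+1}$ is the projection of $x^k$ onto the farthest of $H_0,\dots,H_k$.

Each inner step costs two evaluations of $F$ and one projection onto $C$. The final projection is explicit. Under the short rule, the searching direction is a multiple of the sum of the directions $-d^i$, $i<j$, where

$$d^i=\frac{u^i-u^{i+1}}{\lambda}=F(y^i)+\nu^i,\qquad \nu^i=\frac{u^i-y^i}{\lambda}-F(u^i)\in N_C(y^i).\tag{3.2}$$

**LEMMA 3.1.** *Suppose (A₀) holds, and let $x^*\in C^D$. Then $x^*\in H_k$, and*

$$\|u^i-x^k\|\le D_k\ \ (i\le t_k),\qquad \|u^i-y^i\|\le2D_k,\quad\|y^i-x^k\|\le2D_k\ \ (i<t_k),\tag{3.3}$$

$$\tfrac14D_k^2\le\|x^{k+1}-x^k\|^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2.\tag{3.4}$$

**PROOF.** By (3.2), $\langle d^i,x^*-y^i\rangle\le0$, so $x^*\in H_k$. By (3.1), $\|u^{i+1}-y^i\|\le\frac12\|u^i-y^i\|$. Summing (2.1) therefore gives

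$$D_k^2\ge h_j(x^k)\ge\|u^j-x^k\|^2+\tfrac34\sum_{i<j}\|u^i-y^i\|^2,\qquad 0\le j\le t_k.\tag{3.5}$$

Hence $\|u^j-x^k\|\le D_k$, $\|u^i-y^i\|\le2D_k$ and $\|u^{i+1}-y^i\|\le D_k$, which proves (3.3).

The gradient of $h_j$ is $2(x^k-u^j)$, whose norm is at most $2D_k$. So $\operatorname{dist}(x^k,H_k)\ge D_k/2$. Now (3.4) follows from Lemma 2.1 under either rule. ∎

**THEOREM 3.1.** *Let $F$ be continuous. Suppose that (A₁) and (A₂) hold, or that (A₀) holds and the long rule is used. Then the sequence $\{x^k\}$ of Algorithm CDE-1 converges to a solution of $\mathrm{VI}(F,C)$.*

**PROOF.** By (3.4), $\{x^k\}$ is bounded, $D_k\to0$ and $x^{k+1}-x^k\to0$. We first find a cluster point $\tilde x\in C^*$.

If all but finitely many iterations are complete, then $\lambda_k$ is eventually a constant $\lambda$, and $\|r(x^k,\lambda)\|\le2D_k/\lambda\to0$. Any cluster point will do.

Otherwise $\lambda_k\to0$. For each incomplete iteration $k$, let $(u_k,y_k)$ be the rejected pair. These pairs are bounded, $u_k-x^k\to0$ by (3.3), and

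$$\|u_k-y_k\|/\lambda_k<2\|F(u_k)-F(y_k)\|.$$

The right side is bounded, so $u_k-y_k\to0$. By uniform continuity on bounded sets, the right side then tends to zero. Pass to a subsequence along which $x^k\to\tilde x$. Taking limits in $(u_k-y_k)/\lambda_k-F(u_k)\in N_C(y_k)$ gives $\tilde x\in C^*$.

Under (A₂), we have $\tilde x\in C^D$, so $\tilde x$ lies in every $H_j$. Under the long rule, $\operatorname{dist}(x^k,H_j)\le\|x^{k+1}-x^k\|\to0$ for each fixed $j$, and again $\tilde x$ lies in every $H_j$. In both cases $\|x^k-\tilde x\|$ is nonincreasing. Hence $x^k\to\tilde x$. ∎

We now extract an approximate solution from a complete iteration. Write $m=m_k$, $D=D_k$ and $\Lambda=m\lambda_k$. Since $\alpha/\lambda_k$ is an integer, $\Lambda\le\alpha$. Let $\bar y$ and $\bar g$ be the means of $y^i$ and $F(y^i)$ over $0\le i<m$, and define

$$\Gamma=-\frac1m\sum_i\langle F(y^i)-\bar g,y^i-\bar y\rangle,\qquad e_k=\max\left\{\frac D\Lambda,\ \sqrt{\frac{\max\{\Gamma,0\}}{\alpha}}\right\},$$

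$$T(z)=z-\alpha F(z)-(\bar y-\alpha\bar g).$$

The residue at $\bar y$ may be large, since $\bar g$ need not be close to $F(\bar y)$. We look instead for a zero of $T$, that is, a point whose forward step lands on the averaged forward step. Condition (1.1) makes this equation strongly monotone.

**LEMMA 3.2.** *Suppose (A₀) and (A₃) hold, $\alpha=1/(2\ell)$, and iteration $k$ is complete. Then $T$ has a unique zero $z^\circ$, which satisfies $\|z^\circ-\bar y\|\le\frac52\alpha e_k$. Moreover,*

$$\|r(z,\alpha)\|\le5e_k+3\|T(z)\|/\alpha,\qquad\forall z\in R^n.\tag{3.6}$$

**PROOF.** By (3.3), $\|\bar y-x^k\|\le2D$ and $V:=\frac1m\sum_i\|y^i-\bar y\|^2\le4D^2$. The mean $\bar d=(x^k-u^m)/\Lambda$ has norm at most $e_k$. We also have

$$-2\Lambda\operatorname{cov}(d,y)=h_m(\bar y)=h_m(x^k)+2\langle x^k-u^m,\bar y-x^k\rangle,$$

and $0\le h_m(x^k)\le D^2$ by (3.5). Hence

$$-\frac{5D^2}{2\Lambda}\le\operatorname{cov}(d,y)\le\frac{2D^2}{\Lambda},\qquad \operatorname{cov}(\nu,y)=\operatorname{cov}(d,y)+\Gamma.\tag{3.7}$$

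Let $y^\circ=P_C(\bar y-\alpha\bar g)$ and $\nu^\circ=(\bar y-y^\circ)/\alpha-\bar g\in N_C(y^\circ)$. Then $\nu^\circ-\bar\nu=(\bar y-y^\circ)/\alpha-\bar d$. Monotonicity of $N_C$, together with (2.2) and (3.7), gives

$$0\le-\frac{\|y^\circ-\bar y\|^2}{\alpha}-\langle\bar d,y^\circ-\bar y\rangle+\frac{2D^2}{\Lambda}+\Gamma.$$

As $\Lambda\le\alpha$, the number $t=\|y^\circ-\bar y\|/\alpha$ satisfies $t^2\le e_kt+3e_k^2$. Thus $t\le\frac52e_k$.

By (1.1), the continuous map $T$ is strongly monotone with modulus $1/2$. So it has a unique zero $z^\circ$, and $\|z-z^\circ\|\le2\|T(z)\|$ for all $z$. Note that $F(z^\circ)-\bar g=(z^\circ-\bar y)/\alpha$. Averaging (1.1) over the pairs $(z^\circ,y^i)$ and using (2.2), we obtain

$$\frac{\|z^\circ-\bar y\|^2}{\alpha}-\Gamma\le\frac{\|z^\circ-\bar y\|^2+V}{2\alpha}.$$

Since $D\le\alpha e_k$, this yields $\|z^\circ-\bar y\|^2\le2\alpha\Gamma+V\le6\alpha^2e_k^2$.

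Finally, $\|P_C(z-\alpha F(z))-y^\circ\|\le\|T(z)\|$. Therefore

$$\alpha\|r(z,\alpha)\|\le\|z-z^\circ\|+\|z^\circ-\bar y\|+\|\bar y-y^\circ\|+\|T(z)\|,$$

and (3.6) follows. ∎

**ALGORITHM CDE-2.**

*Initial Step:* Given $\ell$ and $\varepsilon>0$, set $\alpha=1/(2\ell)$.

*Iterative Step:* Run Algorithm CDE-1, with either rule, until a complete iteration has $e_k\le\varepsilon/10$.

*Correction Step:* Set $z=\bar y$ and $\tau=1/2$. While $\|T(z)\|>\alpha\varepsilon/6$, compute $z'=z-\tau T(z)$. If $\tau\|T(z)-T(z')\|\le\frac12\|z-z'\|$, replace $z$ by $z-\tau T(z')$. Otherwise halve $\tau$. On leaving the loop, output $z$.

**THEOREM 3.2.** *Suppose (A₀), (A₃) and (A₄) hold, and let $R\ge\operatorname{dist}(x^0,C^D)$. Algorithm CDE-2 outputs $z\in R^n$ with $\|r(z,1/(2\ell))\|\le\varepsilon$. The total number of evaluations of $F$ and projections onto $C$ is*

$$O\!\left(\frac{L^{3/2}\ell^{1/2}R^2}{\varepsilon^2}+\kappa\log2\kappa\right)\quad\text{if }p=\tfrac12,$$

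$$O\!\left(\frac{L\ell R^2}{\varepsilon^2}+\kappa\log2\kappa\right)\quad\text{if }p=1\text{ and }C\text{ is affine}.$$

*The implied constants are absolute.*

**PROOF.** Test (3.1) holds whenever $\lambda\le1/(2L)$. Hence $\lambda_k\ge1/(4L)$ and $m_k\le\alpha/\lambda_k\le2\kappa$. There are at most $\log_22\kappa$ incomplete iterations. These and the last complete iteration cost $O(\kappa\log2\kappa)$. To count the other iterations, we use $\sum_kD_k^2\le4R^2$, which follows from (3.4).

Let $p=1/2$. In a complete iteration, $\Lambda^2\ge\alpha\lambda_k\ge\alpha/(4L)$ and

$$\Gamma=-\frac1m\sum_i\langle F(y^i)-F(\bar y),y^i-\bar y\rangle\le LV\le4LD_k^2.$$

So $e_k^2\le4LD_k^2/\alpha=8L\ell D_k^2$. At most $3200L\ell R^2/\varepsilon^2$ complete iterations therefore have $e_k>\varepsilon/10$. Each has at most $\lceil\sqrt{2\kappa}\rceil$ inner steps.

Let $p=1$ and let $C$ be affine. Then $\Lambda=\alpha$, and every $\nu^i$ is orthogonal to $y^i-\bar y$. So $\operatorname{cov}(\nu,y)=0$, and (3.7) gives $\Gamma\le5D_k^2/(2\alpha)$. Hence $e_k^2\le10\ell^2D_k^2$. At most $4000\ell^2R^2/\varepsilon^2$ complete iterations have $e_k>\varepsilon/10$. Each has at most $2\kappa$ inner steps.

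It remains to count the correction. The map $T$ is $2\kappa$-Lipschitz, so $\tau\ge1/(8\kappa)$, and $\tau$ is halved at most $\log_24\kappa$ times. For an accepted step $z^+=z-\tau T(z')$, identity (2.1) and strong monotonicity give

$$\|z^+-z^\circ\|^2\le\|z-z^\circ\|^2-\tau\|z'-z^\circ\|^2-\tfrac34\|z-z'\|^2\le\left(1-\frac\tau2\right)\|z-z^\circ\|^2.$$

Initially $\|z-z^\circ\|\le\alpha\varepsilon/4$, by Lemma 3.2. The loop has ended once $\|z-z^\circ\|\le\alpha\varepsilon/(12\kappa)$. This takes at most $\lceil32\kappa\ln3\kappa\rceil$ accepted steps. By (3.6), the output satisfies $\|r(z,\alpha)\|\le\varepsilon$. ∎

The algorithm does not use $L$ or $R$. Its output lies within $\varepsilon/(2\ell)$ of $C$. If $\ell\ge1/2$, which can always be arranged by enlarging $\ell$ and $L$, Lemma 2.4 gives $\|r(z,1)\|\le\varepsilon$ for the residue used in [4].

We next show that these bounds cannot be improved. A *deterministic method* starts from $x^0=0$ and knows $n,L,\ell,R,\varepsilon$. It chooses points $x$ one after another, and for each it receives $F(x)$ and $P_C(x)$. Its output is counted as one of the chosen points.

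**THEOREM 3.3.** *There is an absolute constant $c>0$ with the following property. Let $0<\ell\le L$ and $0<\varepsilon\le c\ell R$, and let $n$ be sufficiently large. For every deterministic method and each statement below, there is a problem satisfying (A₁)–(A₄), with $\operatorname{dist}(0,C^D)\le R$, for which that statement holds for every $\alpha>0$.*

1. *The first $cL^{3/2}\ell^{1/2}R^2/\varepsilon^2$ chosen points have $\|r(x,\alpha)\|>\varepsilon$.*
2. *$C=R^n$, and the first $cL\ell R^2/\varepsilon^2$ chosen points have $\|r(x,\alpha)\|>\varepsilon$.*
3. *Among the first $cL^2R^2/\varepsilon^2$ chosen points, those in $C$ have $\|r(x,\alpha)\|>\varepsilon$.*

The proof is in the Appendix. The term $\kappa\log2\kappa$ in Theorem 3.2 is absorbed in the first bound when $\varepsilon\le\ell R$, and in the second when $(\ell R/\varepsilon)^2\ge\log2\kappa$. So both bounds are optimal for small $\varepsilon$. Part 3 shows that, on a general set, the gain over [7] is impossible with a feasible output.

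Finally, let $C=R^n$ and drop (A₄). In this case we repeat the extrapolation, with growing lengths, until it gives a deep cut.

**ALGORITHM CDE-3.**

*Initial Step:* Choose $x^0\in R^n$, $\varepsilon>0$ and $s>0$. Put $s_j=4^{j-1}s$ and $k=0$.

*Iterative Step:* Stop as soon as any evaluated point has $\|F\|\le\varepsilon$. Put $y^0=x^k$. For $j=1,2,\dots$, compute

$$y^j=x^k-s_j\frac{F(y^{j-1})}{\|F(y^{j-1})\|},\qquad c_j=\frac{\langle F(y^j),x^k-y^j\rangle}{\|F(y^j)\|}.$$

At the first $j$ with $c_j\ge2^{-j}s_j$, set $x^{k+1}=x^k-c_jF(y^j)/\|F(y^j)\|$.

**THEOREM 3.4.** *Let $C=R^n$, and suppose (A₀) and (A₃) hold. Let $R>0$ satisfy $R\ge\operatorname{dist}(x^0,C^D)$, let $\|F(x)\|\le M$ for $\|x-x^0\|\le6R$, and let $0<\varepsilon<M$. Put*

$$A=2+\frac{M+\ell R}{\varepsilon},\qquad X=\frac{400(M+\ell R\ln A)}{\varepsilon},\qquad s=\frac RX.$$

*Then Algorithm CDE-3 finds a point with $\|F\|\le\varepsilon$ after $O(X^2)$ evaluations.*

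**PROOF.** Take $x^*\in C^D$ with $\|x^0-x^*\|\le R$. An iteration ending at index $j$ projects $x^k$ onto the half-space $\{x\mid\langle F(y^j),x-y^j\rangle\le0\}$, which contains $x^*$. It lowers $\|x^k-x^*\|^2$ by at least $c_j^2\ge4^{j-2}s^2$, and it uses $j+1\le8\cdot4^{j-2}$ evaluations. All finished iterations together thus use at most $8X^2$ evaluations.

Let $J=1+\lceil\log_4X\rceil$. Then $R\le s_J<4R$. Since $A>3$ and $X\le400A^2$, we also have $J\le8\ln A$. It suffices to show that every inner loop ends by index $J$.

Suppose one does not. Put $a_j=\|F(y^j)\|>\varepsilon$ and $\rho_j=a_j/s_j$. Applying (1.1) to $y^0,y^1$ gives $a_1c_1\ge a_0s-\ell s^2$. As $c_1<s/2$, we get $\rho_1\ge2(\varepsilon/s-\ell)$.

For $1\le j<J$, apply (1.1) to $y^j,y^{j+1}$, which are at most $5s_j$ apart. This gives

$$a_{j+1}(s_j+c_{j+1})\ge a_j(s_{j+1}-c_j)-25\ell s_j^2.$$

Since $c_j<2^{-j}s_j$ and $c_{j+1}<2^{1-j}s_j$, it follows that

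$$\rho_{j+1}\ge\beta_j\rho_j-7\ell,\qquad\beta_j=\frac{1-2^{-j-2}}{1+2^{1-j}}.$$

Here $0<\beta_j<1$ and $\prod_j\beta_j\ge\frac34e^{-2}>\frac1{10}$. Hence $\rho_J\ge\varepsilon/(5s)-7\ell J$.

On the other hand, $\|y^J-x^0\|\le6R$, so $\rho_J\le M/R$. Therefore $\varepsilon X\le5M+280\ell R\ln A$, which contradicts the definition of $X$. ∎

## APPENDIX
## WORST-CASE EXAMPLES

We prove Theorem 3.3 by embedding three small examples in a common construction. Fix $\mu\in(0,1]$ and an integer $m\ge2/\mu$. The symbol $\Delta$ denotes the difference of a quantity between two points, and $E_j$ is the span of the first $j$ coordinate vectors, with $E_0=\{0\}$.

A *model* consists of a closed, possibly unbounded box $B\subset R^s$ containing $0$, where $m\le s\le2m$, maps $G:R^s\to R^s$ and $\psi:R^s\to[0,\infty)$, and a number $\eta>0$, with these properties.

- **(B₁)** $G$ is $8$-Lipschitz, $\psi$ is $2$-Lipschitz, and $\langle\Delta G,\Delta x\rangle+(\Delta\psi)^2\le8\mu\|\Delta x\|^2$.
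- **(B₂)** $\mathrm{VI}(G,B)$ has a solution of squared norm at most $2m$. Every solution $x^*$ satisfies $\langle G(x),x-x^*\rangle\ge\psi(x)^2$ for $x\in B$.
- **(B₃)** $G(E_j)\subset E_{j+1}$ for $0\le j<m$.
- **(B₄)** If $x\in E_{m-1}$ and $\psi(x)\le\eta/\sqrt\mu$, then the residue of $\mathrm{VI}(G,B)$ at $x$ has norm at least $\eta$, for every $\alpha>0$.

**LEMMA A.1.** *There is an absolute constant $c_0$ with the following property. For every model, every $n\ge5m$ and every deterministic method, there is a problem in $R^n$ such that:*

1. *(A₁)–(A₄) hold with $L=c_0$ and $\ell=c_0\mu$, and $\operatorname{dist}(0,C^D)^2\le2m$;*
2. *the first $m$ chosen points have residue of norm at least $\eta$, for every $\alpha>0$.*

*If (B₄) holds only for $x\in B$, part 2 holds for the chosen points in $C$. If $B=R^s$, then $C=R^n$.*

**PROOF.** Let $\mathcal H$ be a fixed infinite-dimensional real Hilbert space. Extend the map of Lemma 2.3 by $\xi\mapsto\xi/\|\xi\|$ outside the unit ball. This gives a $q$-Lipschitz map $Q$ of $\mathcal H$ into its unit sphere, where $q\ge1$ is absolute.

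Write points of $R^n$ as $(x,\zeta)\in R^{n-2m}\times R^{2m}$. Let $U$ be an $(n-2m)\times s$ matrix with orthonormal columns, and let $W:R^{2m}\to\mathcal H$ be a linear isometry. Both will be chosen below. Put $K=W^*\circ Q\circ W$, and let $P$ be the projection onto the unit ball of $R^{2m}$. Then $\|K\|\le1$ and $K=P$ outside that ball, so $\langle K(\xi),\xi\rangle\ge-1$ for all $\xi$.

With $\psi=\psi(U^\top x)$ and $\xi=\mu\zeta/\eta$, define

$$\chi=\min\{1,\mu\psi^2/\eta^2\},\qquad\Phi=\eta[\chi K(\xi)+(1-\chi)P(\xi)],$$

$$F(x,\zeta)=(UG(U^\top x),\Phi),\qquad C=\{(x,\zeta)\mid U^\top x\in B\}.$$

First, we check the assumptions. Since $|\Delta\chi|\le2\sqrt\mu\,|\Delta\psi|/\eta$,

$$\|\Delta\Phi\|\le4\sqrt\mu\,|\Delta\psi|+q\mu\|\Delta\zeta\|,\qquad\langle\Delta\Phi,\Delta\zeta\rangle\le(\Delta\psi)^2+(4+q)\mu\|\Delta\zeta\|^2.$$

With (B₁), this gives (A₃) and (A₄) for $c_0=16+q$.

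A point $(x,\zeta)$ is a solution exactly when $U^\top x$ solves $\mathrm{VI}(G,B)$ and $\Phi=0$. By (B₂), $\psi$ vanishes at the solutions of $\mathrm{VI}(G,B)$, and there $\Phi=0$ means $\zeta=0$. At every point,

$$\langle\Phi,\zeta\rangle\ge-\chi\eta^2/\mu\ge-\psi^2.$$

So (B₂) gives (A₁), (A₂) and the distance bound.

Second, we choose $U$ and $W$ while the method runs. On receiving the $j$th point $(x^j,\zeta^j)$, choose column $j$ of $U$ orthogonal to the earlier columns and to $x^1,\dots,x^j$. After the last point, choose the remaining columns orthogonal to all the points. This is possible because $n-2m\ge s+m$. Then $U^\top x^j\in E_{j-1}$. By (B₃), and because $P_B(E_{j-1})\subset E_{j-1}$, the vectors $UG(U^\top x^j)$ and $P_C(x^j,\zeta^j)$ depend only on the columns already chosen.

At the same step, extend the partial isometry $W$ so that its domain contains $\xi^j=\mu\zeta^j/\eta$ and its range contains $Q(W\xi^j)$. This uses at most two new dimensions. Then $K(\xi^j)$ is a unit vector that does not depend on later extensions. At the end, extend $W$ to $R^{2m}$. All answers are thus those of one fixed problem.

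Finally, consider one of the chosen points. If $\psi\ge\eta/\sqrt\mu$, then $\chi=1$, and the $\zeta$-component of the residue is $\Phi$, of norm $\eta$. Otherwise (B₄) applies, since the $x$-component of the residue is $U$ times the residue of $\mathrm{VI}(G,B)$ at $U^\top x$. ∎

In Examples 1 and 3, the variables are ordered as $(v_1,w_1,\dots,v_m,w_m)$, with the conventions $w_0=1$ and $v_{m+1}=0$. The point $x^*$ has $v=0$ and $w=(1,\dots,1)$. In both examples, (B₃) and the Lipschitz bounds are immediate from the formulas, and $x\in E_{m-1}$ implies $w_m=0$.

**EXAMPLE 1.** Let $B=\{0\le w_i\le1\}$, with $v$ free. Let $\varphi(t)=\operatorname{dist}(t,\{0,1\})$, and define

$$G_{v_i}=w_i-w_{i-1}+\mu v_i,\qquad G_{w_i}=v_{i+1}-v_i-w_i,$$

$$\psi^2=\mu\|v\|^2+\sum_i\varphi(w_i)^2,\qquad\eta=\mu^{1/4}/4.$$

We have $\langle\Delta G,\Delta x\rangle=\mu\|\Delta v\|^2-\|\Delta w\|^2$ and $(\Delta\psi)^2\le\mu\|\Delta v\|^2+\|\Delta w\|^2$. This gives (B₁).

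The point $x^*$ is a solution, and on $B$,

$$\langle G(x),x-x^*\rangle=\mu\|v\|^2+\sum_iw_i(1-w_i)\ge\psi^2.$$

Any solution therefore has $v=0$. It also has $G_v=0$, so it equals $x^*$. This gives (B₂).

For (B₄), let $w_m=0$ and $\psi\le\eta/\sqrt\mu$. Put $\delta_i=w_i-w_{i-1}$. Arguing as in Modica and Mortola [17], we use that $\varphi$ is $1$-Lipschitz to get

$$\frac14=\int_0^1\varphi\le\sum_i\left(|\delta_i|\varphi(w_i)+\frac{\delta_i^2}2\right)\le\|\delta\|\psi+\frac{\|\delta\|^2}2.$$

If $\|\delta\|<2\eta$, the right side is less than $2\eta^2/\sqrt\mu+2\eta^2\le1/4$. Hence $\|\delta\|\ge2\eta$. Since $\mu\|v\|\le\sqrt\mu\,\psi\le\eta$, we obtain $\|G_v\|\ge\eta$. As $v$ is free, $G_v$ is the $v$-component of the residue.

**EXAMPLE 2.** Let $k=\lceil1/\mu\rceil$, $s=m+k$ and $B=R^s$. Define the skew-symmetric matrix $S$ by $(Sx)_i=x_{i+1}-x_{i-1}$, where $x_0=x_{s+1}=0$. Put $x_i^*=1$ for $i\le m$ and $x^*_{m+j}=1-j/(k+1)$ for $1\le j\le k$.

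Let $\mathbf e_1$ be the first coordinate vector and $b=\mathbf e_1-Sx^*$. The first $m-1$ entries of $b$ vanish, $\|b\|^2\le4/(k+1)\le4\mu$, and $\langle b,x^*\rangle=1$. Define

$$G(x)=(S+bb^\top)(x-x^*)=Sx+\langle b,x\rangle b-\mathbf e_1,$$

$$\psi(x)=|\langle b,x-x^*\rangle|,\qquad\eta=\sqrt\mu/2.$$

Then $\langle\Delta G,\Delta x\rangle=\langle b,\Delta x\rangle^2$, which gives (B₁). Every zero $x'$ of $G$ has $\langle b,x'-x^*\rangle=0$, and hence $\langle G(x),x-x'\rangle=\psi(x)^2$. Together with $\|x^*\|^2\le2m$, this gives (B₂). On $E_{m-1}$ we have $G(x)=Sx-\mathbf e_1$ and $\psi=1>\eta/\sqrt\mu$. So (B₃) and (B₄) hold.

**EXAMPLE 3.** Let $B=\{v_i\ge0,\ 0\le w_i\le1\}$ and $\theta_i=\max\{1-2w_{i-1}-v_i,0\}$. Define

$$G_{v_i}=w_i-1+\theta_i+\mu v_i,\qquad G_{w_i}=-v_i-w_i,\qquad\psi=\sqrt\mu\,\|v\|,\qquad\eta=\tfrac14.$$

From $(\Delta\theta_i)^2\le\Delta\theta_i(-2\Delta w_{i-1}-\Delta v_i)$ we get $\Delta\theta_i\Delta v_i\le(\Delta w_{i-1})^2$. Hence $\langle\Delta G,\Delta x\rangle\le\mu\|\Delta v\|^2$, which gives (B₁).

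The point $x^*$ is a solution, and on $B$,

$$\langle G(x),x-x^*\rangle=\mu\|v\|^2+\sum_i[\theta_iv_i+w_i(1-w_i)]\ge\psi^2.$$

Any solution thus has $v=0$ and $G_v\ge0$. Induction on $i$ then gives $\theta_i=0$ and $w_i=1$. This proves (B₂).

Now let $x\in B$, $w_m=0$ and $\psi\le\eta/\sqrt\mu$. Take the first $i$ with $w_i\le1/2$. Then $\theta_i=0$, so $G_{v_i}\le-1/2+\eta=-\eta$. The corresponding entry of the residue equals $G_{v_i}$. Hence (B₄) holds for $x\in B$.

**PROOF OF THEOREM 3.3.** Assume $\varepsilon\le\ell R/(20c_0)$. For parts 1, 2 and 3, use Examples 1, 2 and 3 respectively, with

$$\mu=\frac\ell L,\qquad m=\left\lfloor\frac{\eta^2L^2R^2}{8c_0^2\varepsilon^2}\right\rfloor,\qquad a=\frac{2c_0\varepsilon}{L\eta}.$$

In each example $\eta^2\ge\mu/16$, so $m\ge2/\mu$.

Rescale the problems of Lemma A.1 by replacing $C$ with $aC$ and $F$ with $x\mapsto(aL/c_0)F(x/a)$. A method for the rescaled problems induces one for the original problems, so the lemma applies. The rescaled problem satisfies (A₁)–(A₄) with constants $L$ and $\ell$, and $\operatorname{dist}(0,C^D)\le a\sqrt{2m}\le R$. Its residues at the first $m$ chosen points, or at the feasible ones in part 3, have norm at least $aL\eta/c_0=2\varepsilon$.

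The three values $\eta^2=\sqrt\mu/16$, $\mu/4$ and $1/16$ give the three stated bounds. ∎
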